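# The Oracle Complexity of Broximal Alignment in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gruntkowska, Li, Qian and Richtárik showed that, under a condition called *Broximal Alignment*, the Ball Proximal Point Method (BPM) finds a global minimizer of a non-convex function with $O(R^2)$ ball minimizations. Here $R$ is the initial distance to a distinguished minimizer, measured in ball radii. We ask how much better any algorithm can do on their class, which includes extended-valued functions with non-convex domains.

We determine the randomized query complexity, up to logarithmic factors, in every fixed dimension $d\ge2$. It is $R$ for $d=2$, $R^{3/2}$ for $d=3$, $R^{9/5}$ for $d=4$, and $R^2$ for $d\ge5$. For $d\ge6$ no logarithm is lost, so BPM is minimax optimal up to an absolute constant. The lower bounds hold even when a query reveals the whole function on a ball. They also hold for real-valued $C^\infty$ functions if alignment is required only on the initial sublevel set. In dimensions two to four, the upper bounds come from a new method that is polynomially faster than BPM in the worst case.

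## 1 Introduction

A structural assumption for non-convex optimization is usually introduced together with an algorithm that it makes converge. The resulting rate may reflect the difficulty of the function class, or only a weakness of that algorithm. We decide between these possibilities for Broximal Alignment (Gruntkowska et al., 2026). The answer changes between dimensions four and five.

### 1.1 Ball Proximal Point Method

Consider the problem $\min_{x\in\mathbb R^d}f(x)$, where $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and closed, with a nonempty set of minimizers $\mathcal X_f$. Let $\mathcal B(x,t)$ denote the closed Euclidean ball. BPM (Carmon et al., 2020; Gruntkowska et al., 2025) iterates
$$x_{k+1}\in\operatorname{brox}^t_f(x_k):=\operatorname*{arg\,min}_{y\in\mathcal B(x_k,t)}f(y).$$
Broximal Alignment requires these steps to point toward a fixed minimizer $x_\star$, in a sense recalled in Section 3.1. Under this condition, BPM terminates after $O(1+\|x_0-x_\star\|^2/t^2)$ iterations (Gruntkowska et al., 2026, Theorem 4.1).

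That theorem allows any norm induced by a positive definite matrix. A linear change of variables reduces it to the Euclidean norm and $t=1$. We use this normalization throughout and write $\operatorname{brox}_f$ for $\operatorname{brox}^1_f$.

### 1.2 Limitations of Existing Lower Bounds

Results for convex functions suggest that a quadratic rate in $R=\|x_0-x_\star\|$ could be improved. Carmon et al. (2020) minimize convex functions approximately with $\widetilde O(R^{2/3})$ ball queries, and prove this exponent optimal in high dimension. Richtárik and Li (2026) show that BPM terminates on convex functions in $O_d(1+R)$ steps. They also construct convex examples on which it takes about $R^2$ steps. Those examples have dimension about $R^2$, and the bound concerns BPM alone.

These results leave the following question open:

> *How many ball queries does the best algorithm need to minimize a broximal aligned function of $d$ variables?*

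## 2 Contributions

▷ **Lower bounds for all algorithms.** In every dimension $d\ge6$, any randomized algorithm needs $\Omega(R^2)$ queries, even if the minimizer is unique. For $d=2,3,4,5$ we obtain the exponents $1,\frac32,\frac95,2$, up to a factor $\log^4R$ (Theorem 4.1).

▷ **Matching algorithms.** For $d=2,3,4$ we attain these exponents with the ordinary broximal oracle, queried at arbitrary centers (Theorem 4.2). BPM itself can need $\Omega(R^2)$ iterations already in the plane (Example 1).

▷ **A construction of aligned functions.** Any path with short steps whose squared distance to a point decreases steadily can be turned into an aligned function (Lemma 5.1). The resulting domain is non-convex. Some such feature is necessary, since aligned functions that are finite everywhere can be minimized with $O_d(\log R)$ queries (Remark C.2).

Section 3 reviews earlier work and defines the model. Section 4 states the results, and Section 5 explains the geometry behind them. Sections 6 and 7 discuss their scope. The proofs are in the Appendix.

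## 3 Complexity Beyond Convexity

In fixed dimension, convex problems can be solved by cutting planes. Our algorithm uses the classical ideas of shallow cuts and inscribed ellipsoids (Grötschel et al., 1988; Tarasov et al., 1988).

Non-convex problems are closer to discrete local search. Aldous (1983) combined random sampling with descent, which costs $O(R^{d/2})$ queries on a $d$-dimensional grid of side $R$. He also proved lower bounds by hiding a random path. This approach was developed by Aaronson (2006) and by Zhang (2009), who used a clock coordinate and proved that $R^{d/2}$ is optimal for $d\ge4$.

Bubeck and Mikulincer (2020) applied unpredictable walks (Benjamini et al., 1998; Häggström and Mossel, 1998) to the problem of finding stationary points. For that problem, Ou et al. (2026) and Zhou et al. (2026) recently proved that gradient descent has the optimal exponent in sufficiently large fixed dimensions.

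We borrow sampling, hidden paths, clocks and multiscale walks from these works. The new difficulty is that an aligned path reveals information about $x_\star$: every step gives a halfspace containing it. A hard instance must therefore hide both the path and the point that the path aims at. This constraint produces the exponent $9/5$ in dimension four, where local search has exponent $2$.

### 3.1 The Function Class

The following two assumptions are those of Gruntkowska et al. (2026).

**Assumption 3.1.** There is $x_\star\in\mathcal X_f$ such that
$$\langle x-u,\,x_\star-u\rangle\le0 \tag{1}$$
whenever $x\in\operatorname{dom}f$, $\mathcal B(x,1)\cap\mathcal X_f=\emptyset$ and $u\in\operatorname{brox}_f(x)$.

We call such a point $x_\star$ an *anchor*. Inequality (1) is equivalent to
$$\|x-x_\star\|^2-\|u-x_\star\|^2\ge\|x-u\|^2. \tag{2}$$

**Assumption 3.2.** If $x\in\operatorname{dom}f$ and $\operatorname{brox}_f(x)=\{x\}$, then $x\in\mathcal X_f$.

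**Definition 3.1 (Instances).** The class $\mathcal A_d(R)$ consists of the pairs $(f,x_0)$ such that $f$ is proper and closed on $\mathbb R^d$ and satisfies both assumptions, $x_0\in\operatorname{dom}f$, and $\|x_0-x_\star\|\le R$ for some anchor $x_\star$.

The class $\mathcal S_d(R)$ consists of the pairs $(g,x_0)$ with $g:\mathbb R^d\to\mathbb R$ of class $C^\infty$ and $(\hat g,x_0)\in\mathcal A_d(R)$. Here $\hat g$ equals $g$ on $\{g\le g(x_0)\}$ and $+\infty$ elsewhere.

Thus $\mathcal S_d(R)$ imposes the assumptions only on the initial sublevel set. BPM never leaves that set, so its guarantee applies to both classes.

### 3.2 The Oracles

A query is an arbitrary point $x\in\mathbb R^d$.

The *broximal oracle* reports whether $\mathcal B(x,1)$ meets $\operatorname{dom}f$. If it does, the oracle returns a point $T(x)\in\operatorname{brox}_f(x)$ and its value. As in Gruntkowska et al. (2026), we require $T(x)\ne x$ unless $\operatorname{brox}_f(x)=\{x\}$. The selection $T$ is otherwise arbitrary.

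The *local oracle* of Carmon et al. (2020) returns the entire restriction of the objective to $\mathcal B(x,1)$. It can simulate a broximal oracle.

An algorithm knows $d$, $R$ and $x_0$, and may use randomness and unlimited computation. It *solves* a class with $Q$ queries if, on every instance, it makes at most $Q$ queries and outputs a global minimizer with probability at least $2/3$.

## 4 Complexity Theory

Define
$$\alpha_2=1,\qquad\alpha_3=\tfrac32,\qquad\alpha_4=\tfrac95,\qquad\alpha_d=2\quad(d\ge5).$$

**Theorem 4.1 (Lower bounds).** There are absolute constants $c,R_0>0$ with the following property. Let $d\ge2$ and $R\ge R_0$. If a randomized algorithm solves $\mathcal A_d(R)$ or $\mathcal S_d(R)$ with $Q$ queries to the local oracle, then

1. $Q\ge cR^{\alpha_d}/\log^4R$ if $2\le d\le5$;
2. $Q\ge cR^2$ if $d\ge6$.

For $d\ge5$, this remains true if the algorithm only has to succeed on instances with a unique minimizer.

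**Theorem 4.2 (Upper bounds).** Let $R\ge2$. A randomized algorithm with the broximal oracle solves $\mathcal A_d(R)$ and $\mathcal S_d(R)$ with

1. $O(R^{d/2}\log R)$ queries if $d\in\{2,3\}$;
2. $O(R^{9/5})$ queries if $d=4$.

Together with the known guarantee for BPM, these theorems give the following bounds, up to constants, for either oracle.

| Dimension | Lower bound | Upper bound | Worst case of BPM |
|---|---|---|---|
| $2$ | $R/\log^4R$ | $R\log R$ | $R^2$ |
| $3$ | $R^{3/2}/\log^4R$ | $R^{3/2}\log R$ | $R^2$ |
| $4$ | $R^{9/5}/\log^4R$ | $R^{9/5}$ | $R^2$ |
| $5$ | $R^2/\log^4R$ | $R^2$ | $R^2$ |
| $\ge6$ | $R^2$ | $R^2$ | $R^2$ |

Among dimensions $d\ge2$, BPM therefore has the optimal exponent exactly when $d\ge5$.

## 5 Unpacking the Exponents

### 5.1 Aligned Functions from Paths

All our hard instances come from one lemma. The path in it may return close to itself, which lets us choose it at random.

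**Lemma 5.1.** Let $R\ge1$, let $p_0,\dots,p_n,z\in\mathbb R^d$, and put $D_j=\|p_j-z\|$. Suppose that $D_0\le R$, $D_n\ge\frac12$, and
$$\|p_{j+1}-p_j\|\le\tfrac34,\qquad D_j^2-D_{j+1}^2\ge\tfrac32\qquad(0\le j<n). \tag{3}$$
Fix a $C^\infty$ function $\psi:\mathbb R^d\to[0,1]$ that is supported in $\mathcal B(0,1)$ and equals $1$ exactly at the origin. Set $\eta=1/(8R)$ and
$$g(x)=-\sum_{j=0}^n(j+1)\,\psi\Big(\frac{x-p_j}\eta\Big)-\nu\,\psi\Big(\frac{x-z}\eta\Big),\qquad
\nu=\begin{cases}n+2,&D_n\le\frac34,\\ n+1,&D_n>\frac34.\end{cases}$$
Then $(g,p_0)\in\mathcal S_d(R)$, with anchor $z$. The set of minimizers is $\{z\}$ in the first case and $\{p_n,z\}$ in the second.

**Example 1 (A planar spiral).** Let $R\ge6$, $z=0$, $n=\lfloor R^2/4\rfloor$, and
$$p_j=\sqrt{R^2-2j}\,\Big(\cos\frac j{2R},\ \sin\frac j{2R}\Big).$$
Lemma 5.1 applies, and BPM started at $p_0$ takes at least $n/8$ iterations. The same holds after embedding the path in any higher dimension.

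### 5.2 Hiding the Anchor

The spiral is easy for other algorithms, because its center can be inferred from the path. We describe informally how to prevent this.

Suppose that the squared distance to the anchor drops by about $w\ge1$ per step. The path can then have about $R^2/w$ steps. If it moves at speed $s$ in some direction, the anchor can be shifted by about $w/s$ in that direction without violating (3). Fast motion makes the path harder to predict, but it locates the anchor more precisely.

In dimension four, our path has two coordinates of speed about $1$ and range $R/w$, and one coordinate of speed $w/R$. The last coordinate keeps the path on a slowly shrinking sphere, and has speed at most about $1/w$. The anchor can therefore lie anywhere in a box with sides of order
$$w\times w\times R\times w^2.$$
Following the path costs $R^2/w$ queries, and searching the box costs $Rw^4$. At $w=R^{1/5}$, both costs equal $R^{9/5}$.

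In dimension five, there is room for two slow coordinates. Together they hide the anchor among $R^2$ positions, even when $w=1$.

### 5.3 Exploiting the Anchor

The algorithm uses the same trade-off. It maintains a convex set containing the anchor. If a BPM step removes a substantial part of this set, the algorithm has made progress. Otherwise, the steps are nearly aligned with a whole ellipsoid of candidate anchors. This confines the slow part of the trajectory to a region of small volume, where random sampling can skip ahead.

In dimension four, shrinking a candidate set of large volume $V$ by a constant factor costs $O(R+R^{9/4}V^{-1/4})$ queries. Searching it exhaustively costs $O(V)$. The two costs meet at $V=R^{9/5}$.

## 6 Practical Considerations

Our bounds count queries only. The algorithm of Theorem 4.2 also needs to know $R$, computes inscribed ellipsoids, and queries centers that may lie outside $\operatorname{dom}f$. BPM needs none of this.

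The hard functions in $\mathcal S_d(R)$ have narrow wells, and their derivatives grow with $R$. Broximal Alignment permits this, since it imposes no Lipschitz or smoothness constants. Theorem 4.1 shows that a subquadratic exponent in dimension five or higher requires an additional assumption.

## 7 Summary and Outlook

The quadratic guarantee for broximal aligned functions is optimal up to a constant in every dimension $d\ge6$, and up to logarithms in dimension five. In dimensions two, three and four, the optimal randomized exponents are $1$, $3/2$ and $9/5$.

Our hard instances for $d\le4$ have two minimizers, and we do not determine the exponents in these dimensions under a uniqueness assumption. The deterministic exponents for $d\le4$ and the exact logarithmic factors for $d\le5$ are also left open.

# Appendix

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $d$. The proofs of both theorems use this notation only for $d\le6$, so their constants are absolute.

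## A Facts and Lemmas

**Fact A.1 (John, 1948).** If $E$ is the ellipsoid of maximal volume in a convex body $C\subset\mathbb R^d$, and $c$ is its center, then $C\subseteq c+d(E-c)$.

The next lemma restates the three-step argument of Gruntkowska et al. (2026).

**Lemma A.2.** Let Assumptions 3.1 and 3.2 hold, and let $x\in\operatorname{dom}f$. If none of $T(x),T^2(x),T^3(x)$ is a minimizer, then $\|T^k(x)-x\|>1$ for all $k\ge3$.

*Proof.* Put $y=T(x)$ and $y'=T(y)$. Assumption 3.2 and the selection rule give $y'\ne y$. Suppose that $f(T(y'))=f(y)$. Then $y\in\operatorname{brox}_f(y')$. Adding (1) for the pairs $(y,y')$ and $(y',y)$ gives $\|y-y'\|^2\le0$, a contradiction. Hence $f(T^k(x))<f(y)=\min_{\mathcal B(x,1)}f$ for all $k\ge3$. ∎

We also need a hidden-path bound in the spirit of Aaronson (2006) and Zhang (2009). We prove a version suited to ball queries.

**Lemma A.3.** Let $P_0,\dots,P_N$ be random finite sets of labelled points, where a label determines the index of its set. For $0\le j<N$, let $\mathcal F_j$ be a $\sigma$-field with respect to which $P_0,\dots,P_j$ are measurable. Suppose that, for every $j<N$, every power of two $L\le N$ and every $\mathcal F_j$-measurable ball $B$ of radius $2$,
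$$\mathbb P\big(B\text{ meets some }P_i\text{ with }j+L\le i<j+2L\ \big|\ \mathcal F_j\big)\le q(L). \tag{4}$$
Put $\Gamma=\sum_LLq(L)$, where the sum runs over $L=1,2,4,\ldots\le N$.

Consider a deterministic algorithm that adaptively queries $Q\ge1$ balls of radius $2$ and learns all labelled points in them. The probability that one of its balls meets $P_N$ is at most $32Q\Gamma/N$.

*Proof.* Let $I_s$ be the largest index seen in the first $s$ queries, with $I_s=0$ if none has been seen. For each integer $j<N$, let $\tau_j=\min\{s\ge0:I_s>j\}$. In particular, $\tau_j=0$ for $j<0$. Put $\beta=4Q/N$.

**Step 1: counting indices in a successful run.** Suppose that $I_Q=N$. Call $j\in\{0,\dots,N-1\}$ *good* if
$$\tau_j-\tau_{j-h}\le\beta h\qquad\text{for all integers }h\ge1.$$
Take the largest index $j$ that is not good and a corresponding interval $(j-h,j]$. Repeat among the indices at most $j-h$. The resulting intervals are disjoint and cover all indices that are not good. The increments of $\tau$ over them sum to at most $Q$, so their total length is at most $Q/\beta=N/4$.

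Each $j$ lies in exactly one jump of $I$, namely $I_{\tau_j-1}\le j<I_{\tau_j}$. Call $j$ *early* if
$$I_{\tau_j}-j>j-I_{\tau_j-1}.$$
At least half of the indices in each jump are early. A successful run therefore has at least $N/4$ indices that are both good and early.

**Step 2: the probability for one index.** Fix $j$. Run the algorithm on the truncated input $P_0,\dots,P_j$, defining its behavior arbitrarily on impossible transcripts. This run is $\mathcal F_j$-measurable. It receives the same answers as the true run before time $\tau_j$, so it makes the same queries up to and including time $\tau_j$.

Suppose that the true run succeeds and that $j$ is good and early. Choose the power of two $L$ with $L\le I_{\tau_j}-j<2L$. Since $j$ is early, $I_{\tau_j-1}>j-2L$. Since $j$ is also good,
$$\tau_{j-2L}<\tau_j\le\tau_{j-2L}+2\beta L.$$
In particular, $\tau_{j-2L}$ has the same value in both runs. Thus one of the $\lfloor2\beta L\rfloor$ queries following this time in the truncated run meets a set $P_i$ with $j+L\le i<j+2L$.

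For fixed $L$, those queries are $\mathcal F_j$-measurable. By (4), this event has probability at most $2\beta Lq(L)$.

Summing over $L$ and $j$ and using Step 1 gives
$$\frac N4\,\mathbb P(I_Q=N)\le2\beta\Gamma N=8Q\Gamma.\qquad∎$$

## B Proof of Theorem 4.1

We construct a random instance using Lemma 5.1, which is proved in Appendix D. It suffices to treat $2\le d\le6$. For $d>6$, place the six-dimensional path and anchor in a coordinate subspace. A ball of radius $2$ meets that subspace inside a six-dimensional ball of radius $2$, so the same estimates apply.

### B.1 Parameters and Walks

Put $\lambda=R/100$, and assume that $\lambda$ is sufficiently large. Divide the first $d-1$ coordinates into $n_f$ *fast* and $n_s$ *slow* coordinates, with the following parameters.

| $d$ | $n_f$ | $n_s$ | $w$ | $\rho$ | $m:=\lambda/w$ |
|---|---|---|---|---|---|
| 2 | 1 | 0 | $\lambda$ | $\lambda$ | $1$ |
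| 3 | 2 | 0 | $\lambda^{1/2}$ | $\lambda$ | $\lambda^{1/2}$ |
| 4 | 2 | 1 | $\lambda^{1/5}$ | $\lambda^{4/5}$ | $\lambda^{4/5}$ |
| 5 | 2 | 2 | $1$ | $\lambda$ | $\lambda$ |
| 6 | 3 | 2 | $1$ | $\lambda$ | $\lambda$ |

In every row, $1\le w\le\rho\le\lambda$. Set $N=\lfloor\lambda m\rfloor=\lfloor\lambda^{\alpha_d}\rfloor$. Give each fast coordinate the speed and range $(s,\ell)=(1,\rho)$, and each slow coordinate $(s,\ell)=(1/m,\lambda)$.

For integers $k\ge0$ with $2^k\le\lambda^2$, define
$$\theta_k=\frac1{400}\Big(\frac1{(k+1)^2}+\frac1{1+2\log_2\lambda}\Big).$$
These numbers decrease and sum to at most $1/100$. For $L=2^k$, write $\gamma_L=1/\theta_k$. Then
$$1\le\gamma_L\lesssim\min\{(k+1)^2,\ \log\lambda\}. \tag{5}$$

Independently for each of the first $d-1$ coordinates, take independent variables $U_{k,i}$, $i\ge1$, uniform on $[-1,1]$, and set $U_{k,0}=0$. Let $\varphi_k$ interpolate linearly between the values $\varphi_k(i2^k)=U_{k,i}$. The walk in this coordinate is
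$$\xi(j)=s\sum_{k:\,2^k\le\ell/s}\theta_k2^k\varphi_k(j).$$
It satisfies
$$\xi(0)=0,\qquad|\xi(j)|\le\ell,\qquad|\xi(j+1)-\xi(j)|\le s/50. \tag{6}$$

Let $\mathcal F_j$ be generated by the variables $U_{k,i}$ with $(i-1)2^k<j$, in all coordinates. It determines the walks up to time $j$. Conditionally on $\mathcal F_j$, the coordinates remain independent.

**Lemma B.1.** Let $L\le N$ be a power of two, let $j'\ge j+L$, and let $J$ be an $\mathcal F_j$-measurable interval of length $O(1)$. Then
$$\mathbb P(\xi(j')\in J\mid\mathcal F_j)\lesssim
\begin{cases}\gamma_L/\min\{L,\rho\}&\text{for a fast coordinate},\\ \gamma_Lm/L&\text{for a slow coordinate}.\end{cases}$$

*Proof.* The claim is trivial for $L=1$. Otherwise, let $2^k$ be the largest power of two not exceeding $\min\{L/2,\ell/s\}$. A node $i2^k$ nearest to $j'$ satisfies $(i-1)2^k\ge j$, so $U_{k,i}$ is not among the generators of $\mathcal F_j$. Its coefficient in $\xi(j')$ is at least
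$$\frac{s\theta_k2^k}2\ge\frac{\min\{sL,\ell\}}{8\gamma_L}.$$
Conditioning on all other variables bounds the probability by $O(\gamma_L/\min\{sL,\ell\})$. For a slow coordinate, $sL=L/m\le\lambda=\ell$. ∎

### B.2 The Instance

Let $\boldsymbol\xi_j\in\mathbb R^{d-1}$ collect the walks. For $0\le j\le N$, define
$$p_j=(\boldsymbol\xi_j,h_j),\qquad h_j=\sqrt{2500\lambda^2-2wj-\|\boldsymbol\xi_j\|^2}.$$
The starting point $p_0$ is deterministic. Since $wj\le\lambda^2$ and $\|\boldsymbol\xi_j\|^2\le5\lambda^2$, we have $49\lambda\le h_j\le50\lambda$.

Every coordinate has $s\ell\le\rho$, so (6) gives
$$|h_{j+1}-h_j|\le\frac{2w+5\rho/25}{98\lambda}\le\frac\rho{40\lambda}. \tag{7}$$
Consequently, $\|p_{j+1}-p_j\|\le\frac5{50}+\frac1{40}<\frac34$.

Choose $z$, independently of the walks, uniformly from the centered box with half-widths

- $w$ in each fast coordinate,
- $\lambda$ in each slow coordinate,
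- $w\lambda/\rho$ in the last coordinate.

All half-widths lie in $[1,\lambda]$. Hence $D_j=\|p_j-z\|$ lies in $[48\lambda,R]$. By (6) and (7),
$$|\langle p_{j+1}-p_j,z\rangle|\le\frac{5w}{50}+\frac w{40}=\frac w8.$$
Since $\|p_j\|^2-\|p_{j+1}\|^2=2w$, we obtain $D_j^2-D_{j+1}^2\ge7w/4\ge3/2$. Thus (3) holds for every outcome.

For $d\le4$, apply Lemma 5.1 with $n=N$.

For $d\in\{5,6\}$, first divide the segment $[p_N,z]$ into $\lceil4D_N/3\rceil$ equal parts, and append the interior division points to the path. For large $\lambda$, the spacing $\varepsilon$ lies in $[0.72,0.75]$. Each added step lowers the squared distance to $z$ by at least $3\varepsilon^2\ge3/2$, and the last point is at distance $\varepsilon$ from $z$. Lemma 5.1 then gives a function whose unique minimizer is $z$.

In both cases, let $P_j=\{p_j\}$ for $j<N$. Let $P_N$ consist of all remaining points, including $p_N$ and $z$. Label each point by the index of its set and its coefficient in $g$. Every minimizer belongs to $P_N$. The restrictions of both $g$ and $\hat g$ to $\mathcal B(x,1)$ are determined by the labelled points in $\mathcal B(x,2)$.

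### B.3 Hitting Probabilities

We claim that (4) holds with
$$Lq(L)\lesssim\begin{cases}\gamma_L^3,&d\le5,\\ \gamma_L^4/\min\{L,\lambda\},&d=6.\end{cases} \tag{8}$$
Fix $j$, $L$ and an $\mathcal F_j$-measurable ball $B=\mathcal B(b,2)$. All probabilities below are conditional on $\mathcal F_j$.

**The sets $P_i$ with $i<N$.** The norms $\|p_i\|$ are deterministic and decrease by at least $2w/(100\lambda)=1/(50m)$ per step. Once $b$ is fixed, at most $200m+1$ indices can therefore have $p_i\in B$. By Lemma B.1 and a union bound, these sets contribute to $Lq(L)$ at most a constant times
$$L\min\{L,m\}\Big(\frac{\gamma_L}{\min\{L,\rho\}}\Big)^{n_f}\min\Big\{1,\frac{\gamma_Lm}L\Big\}^{n_s}. \tag{9}$$
We bound (9) in each dimension.

- For $d=2$, we have $m=1$ and $L\le\rho$, so (9) equals $\gamma_L$.
- For $d=3$, it is at most $\gamma_L^2$. This is immediate for $L\le\lambda$, and follows from $Lm\le\lambda^2$ for $L>\lambda$.
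- For $d\in\{4,5\}$, we have $\rho=m$. Then (9) is at most $\gamma_L^2$ for $L\le m$. For $L>m$, one slow coordinate gives the bound $Lm(\gamma_L/m)^2(\gamma_Lm/L)=\gamma_L^3$.
- For $d=6$, the third fast coordinate multiplies the bound for $d=5$ by $\gamma_L/\min\{L,\lambda\}$.

**The set $P_N$ for $d\le4$.** This set matters only when $j+L\le N<j+2L$. The point $p_N$ is covered by the preceding estimate. The product of the half-widths of the box containing $z$ is $\lambda^2$, $\lambda^{3/2}$ and $\lambda^{9/5}$ for $d=2,3,4$, respectively. Each is at least $N$, so $L\,\mathbb P(z\in B)\lesssim1$.

**The set $P_N$ for $d\in\{5,6\}$.** Again assume $N\ge j+L$. We bound the probability that
$$y(\sigma):=(1-\sigma)p_N+\sigma z\in B\qquad\text{for some }\sigma\in[0,1].$$
In these dimensions, the fast coordinates and the last coordinate of $z$ have absolute value at most $1$.

*Case 1: $\sigma\le\frac12$.* Since $D_N\le100\lambda$, rounding $\sigma$ down gives an integer $0\le i\le\lambda/2$ with $\|y(i/\lambda)-b\|\le102$. Fix $i$. This event confines each fast coordinate of $p_N$ to an $\mathcal F_j$-measurable interval of length $O(1)$.

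If $i\ge1$, then, given the walks, it also confines both slow coordinates of $z$ to intervals of length $O(\lambda/i)$. Summing over $i$, the probability of this case is at most a constant times
$$\sum_{i\ge0}\frac1{(1+i)^2}\Big(\frac{\gamma_L}{\min\{L,\lambda\}}\Big)^{n_f}\lesssim\Big(\frac{\gamma_L}{\min\{L,\lambda\}}\Big)^{n_f}.$$

*Case 2: $\sigma\ge\frac12$.* Condition on the walks. The last coordinate gives $|(1-\sigma)h_N-b_d|\le3$. This confines $\sigma$ to a subinterval of $[\frac12,1]$ that has length at most $1/\lambda$ and does not depend on $z$.

If the interval is nonempty, fix a point $\sigma_0$ in it. Then $\|y(\sigma_0)-b\|\le102$, which confines both slow coordinates of $z$ to intervals of length $O(1)$. This has probability $O(\lambda^{-2})$.

Since $L\le\min\{L,\lambda\}^2$, the two cases together contribute to $Lq(L)$ at most $O(\gamma_L^2)$ for $d=5$, and at most
$$O\big(\gamma_L^3/\min\{L,\lambda\}+L/\lambda^2\big)$$
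for $d=6$. The term $L/\lambda^2$ is not covered by the second line of (8). So what we have proved, and will use, is (8) with the additional term $L/\lambda^2$ when $d=6$. These additional terms sum to at most $2$ over the powers of two $L\le\lambda^2$.

### B.4 Conclusion

There are $O(\log\lambda)$ values of $L$. By (5), we get $\Gamma\lesssim\log^4\lambda$ for $d\le5$. For $d=6$,
$$\Gamma\lesssim\sum_{k\ge0}\frac{(k+1)^8}{2^k}+\frac{\log^5\lambda}\lambda+2\lesssim1.$$

Treat the algorithm's output as one additional query. Apply Lemma A.3 for each value of its random seed, and average over the seed. This gives
$$\frac23\le\frac{32(Q+1)\Gamma}N.$$
Since $N=\lfloor(R/100)^{\alpha_d}\rfloor$, the theorem follows. ∎

## C Proof of Theorem 4.2

A broximal oracle for $g$ simulates one for $\hat g$: report an empty intersection whenever the returned value exceeds $g(x_0)$. It therefore suffices to treat $\mathcal A_d(R)$.

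We bound the expected number of queries until the oracle first returns a minimizer. The algorithm need not recognize this event. It stops after three times that bound and outputs the best point returned, which succeeds with probability at least $2/3$ by Markov's inequality. All statements below concern the run before a minimizer is returned.

### C.1 Phases and Cuts

Maintain a compact convex set $K$ containing the anchor, starting with $K=\mathcal B(x_0,R)$. Put $\delta=1/18$ and $K^+=K+\mathcal B(0,\delta)$.

At the start of a *phase*, choose orthonormal coordinates and an origin so that the maximal ellipsoid in $K^+$ is
$$E=A\,\mathcal B(0,1),\qquad A=\operatorname{diag}(r_1,\dots,r_d),\qquad r_1\le\dots\le r_d.$$
The set $K^+$ contains a ball of radius $\delta$ and lies in $\mathcal B(x_0,2R)$. With Fact A.1, this gives
$$\delta/d\le r_i\le2R,\qquad\|x_0\|\le2R. \tag{10}$$

Consider a BPM step from $x\in\operatorname{dom}f$ to $u=T(x)$, and put $v=x-u\ne0$. Call the step *cutting* if
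$$\langle v,u\rangle<\tfrac12\|Av\|-\delta\|v\|.$$
After a cutting step, replace $K$ by $K\cap\{y:\langle v,y-u\rangle\le0\}$ and end the phase. By (1), the new set still contains the anchor.

The new set $K^+$ misses the cap $\{y\in E:\langle v,y\rangle\ge\frac12\|Av\|\}$. This cap occupies a fixed fraction of $E$, and $\operatorname{vol}K^+\le d^d\operatorname{vol}E$. Thus $\operatorname{vol}K^+$ decreases by a constant factor in each phase. Since $K^+$ always contains a ball of radius $\delta$, there are $O_d(\log R)$ phases.

A *move* consists of three consecutive BPM steps, interrupted if one of them is cutting. It is *regular* if none is cutting. By Lemma A.2, the points visited between consecutive moves are pairwise more than $1$ apart.

**Lemma C.1.** A regular move from $x$ to $x'$ satisfies $1<\|x-x'\|\le3$ and
$$\|x\|^2-\|x'\|^2\ge\|A(x-x')\|\ge r_1. \tag{11}$$

*Proof.* The first claim follows from Lemma A.2. A non-cutting step from $u+v$ to $u$ lowers the squared norm by
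$$\|v\|^2+2\langle v,u\rangle\ge\|v\|^2+\|Av\|-2\delta.$$
The three step lengths sum to more than $1$, so their squares sum to more than $1/3=6\delta$. Add the three inequalities and apply the triangle inequality. ∎

**Remark C.2.** Suppose that $\operatorname{dom}f=\mathbb R^d$. Then a move can start at the center of $E$, and by (11) it cannot be regular. Every phase then takes at most three queries, which gives the usual cutting-plane bound $O_d(\log R)$. For general $f$, the center may lie far from the domain.

### C.2 Skipping Ahead by Sampling

For $a\in\operatorname{dom}f$ with $\|a\|\le2R$, and for $\Delta>0$, define the window
$$W=\big\{x:\ \|a\|^2-\Delta\le\|x\|^2\le\|a\|^2,\ \ \|A(x-a)\|\le2\Delta\big\}.$$

**Lemma C.3.** Let $w>0$, and let $S\subseteq W$ be a known set. Suppose that every regular move starting in $W\setminus S$ lowers the squared norm by at least $w/10$. Then there is a procedure, called a *round*, that finds a minimizer, a cutting step, or a point $a'\in\operatorname{dom}f$ with $\|a'\|^2<\|a\|^2-\Delta$. Its expected number of queries is
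$$\lesssim\sqrt{\operatorname{vol}(S+\mathcal B(0,1))}+\frac\Delta w+\frac R{r_1}.$$

*Proof.* Define the potential
$$\Psi(x)=\|x\|^2+\tfrac12\|A(x-a)\|.$$
By (11) and the triangle inequality, each regular move lowers $\Psi$ by at least $r_1/2$.

Partition space into cubes of diameter $1$. Let $n_S$ be the number of cubes meeting $S$, so that $n_S\lesssim\operatorname{vol}(S+\mathcal B(0,1))$. Give such a cube, with center $b$, the *score* $\Psi(T(b))$. The score is $+\infty$ if $\mathcal B(b,1)$ misses the domain.

Query the centers of $M=\lceil\sqrt{n_S}\rceil$ of these cubes, chosen independently and uniformly. Let $u$ minimize $\Psi$ among $a$ and the returned points. Ordering the cubes by score shows that the expected number with score below $\Psi(u)$ is at most
$$\sum_{i=1}^{n_S}\Big(1-\frac i{n_S}\Big)^M\le\frac{n_S}{M+1}\le\sqrt{n_S}. \tag{12}$$

Starting from $u$, make moves until a step is cutting or the current point has squared norm below $\|a\|^2-\Delta$. Every starting point $x$ of a move satisfies
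$$\Psi(x)\le\Psi(a)=\|a\|^2\qquad\text{and}\qquad\|x\|^2\ge\|a\|^2-\Delta.$$
Hence $x\in W$. We count these starting points in three groups.

1. At most $1+10\Delta/w$ of them lie outside $S$.
2. At most $1+20R/r_1$ of them have $\Psi(x)\ge\Psi(u)-10R$.
3. Each remaining point $x$ lies in $S\cap\operatorname{dom}f$. At the center of its cube, the oracle would return a point $y$ with $\|y-x\|\le3/2$. By (10) and $\|x\|\le2R$,
$$\Psi(y)\le\Psi(x)+\tfrac32\big(4R+\tfrac32\big)+\tfrac32R\le\Psi(x)+10R<\Psi(u).$$
Distinct starting points lie in distinct cubes, so (12) bounds the expected size of this group.

Each move uses at most three queries. Since $R/r_1\ge1/2$, the additive constants are absorbed in the stated bound. ∎

### C.3 Dimensions Two and Three

In each phase, perform one round with $a=x_0$, $\Delta=w=5R^2$ and $S=W$. Since $\|a\|^2-\Delta<0$, the round must find a minimizer or a cutting step. Also $W\subseteq\mathcal B(0,2R)$, so its expected cost is $O(R^{d/2}+R)$. There are $O(\log R)$ phases, which proves part 1.

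### C.4 Dimension Four

At the start of a phase, let $V=r_1r_2r_3r_4$.

If $V\le R^{9/5}$, cover $K$ by unit balls and query their centers. By Fact A.1, $K$ lies in a box with half-widths $4r_i$. Since $r_i\ge\delta/4$, it suffices to use $O(V)$ balls. One contains the anchor, so its query returns a minimizer.

Otherwise, put
$$w=(V/R)^{1/4}>R^{1/5}\ge1.$$
We show that the phase can be completed at expected cost
$$O(R+R^2/w). \tag{13}$$

If $r_1\ge w$, make moves from $x_0$. By (10) and (11), at most $4R^2/w$ of them are regular, which gives (13).

Now assume $r_1<w$, and set $\Delta=wR/r_1>R$. Perform successive rounds, beginning at $x_0$ and starting each new round at the point returned by the previous one. There are at most $1+4R^2/\Delta$ rounds. For each, we will construct an admissible set $S$ with
$$\operatorname{vol}(S+\mathcal B(0,1))\lesssim\frac{w\Delta^3}{r_2r_3r_4}=\frac{w\Delta^2\cdot wR}{w^4R}=\frac{\Delta^2}{w^2}. \tag{14}$$
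By Lemma C.3, a round then costs $O(\Delta/w)$ in expectation. As $\Delta/w=R/r_1\lesssim R$, this gives (13).

Since $\Delta>R$ and $r_i\le2R$, every $x\in W+\mathcal B(0,1)$ satisfies
$$\big|\|x\|^2-\|a\|^2\big|\le6\Delta,\qquad|x_i-a_i|\le4\Delta/r_i\quad(1\le i\le4). \tag{15}$$
In particular, fixing any two coordinates confines the other two to a centered annulus or disc of area at most $12\pi\Delta$.

**Case 1: $r_2\le w$.** Take $S=W$. Integrating over $x_3$ and $x_4$ gives
$$\operatorname{vol}(S+\mathcal B(0,1))\lesssim\frac{\Delta^3}{r_3r_4}\le\frac{w\Delta^3}{r_2r_3r_4}.$$

**Case 2: $r_2>w$.** Define
$$\mu(x)=\max_{i\ge2}\frac{|x_i|}{r_i},\qquad S=\{x\in W:\ |x_1|\le2w+w\mu(x)\}.$$

We first check the hypothesis of Lemma C.3. Suppose that a regular move from $x\in W$ to $x+v$ lowers the squared norm by $\kappa<w/10$. By (11), $|v_i|\le\kappa/r_i<1/10$ for $i\ge2$. Since $1<\|v\|\le3$, it follows that $1/2<|v_1|\le3$. The identity $\kappa=-\sum_iv_i(2x_i+v_i)$ now gives
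$$|x_1|-\tfrac32\le|v_1|\,|2x_1+v_1|\le\kappa+6\kappa\mu(x)+\tfrac3{100}.$$
As $w\ge1$, this implies $x\in S$, as required.

It remains to bound the volume. Every $x\in S+\mathcal B(0,1)$ satisfies $|x_1|\le4w+w\mu(x)$. Hence either $|x_1|\le8w$, or $|x_1|\le(2w/r_i)|x_i|$ for some $i\ge2$.

By (15), the part with $|x_1|\le8w$ has volume $O(w\Delta^3/(r_2r_3r_4))$.

For the part corresponding to $i$, fix the two coordinates other than $x_1$ and $x_i$. The pair $(x_1,x_i)$ lies in a centered annulus or disc of area $O(\Delta)$, intersected with a double sector of angle $O(w/r_i)$. This intersection has area $O(w\Delta/r_i)$. Integrating over the two fixed coordinates again gives $O(w\Delta^3/(r_2r_3r_4))$. This proves (14), and hence (13).

**Summing over the phases.** By (13), a phase with $V>R^{9/5}$ has conditional expected cost $O(R+R^{9/4}V^{-1/4})$. The quantity $V$ is within constant factors of $\operatorname{vol}K^+$, which decreases geometrically. Along every run, the sum of $V^{-1/4}$ over these phases is therefore $O(R^{-9/20})$. Including the final covering, the total expected cost is
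$$O\big(R\log R+R^{9/4-9/20}+R^{9/5}\big)=O(R^{9/5}).\qquad∎$$

## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

By (3), we have $D_j-D_{j+1}\ge3/(4R)>2\eta$. Also $D_n\ge1/2>2\eta$. The balls of radius $\eta$ around $p_0,\dots,p_n,z$ are therefore disjoint; we call them *wells*. This gives the stated set of minimizers.

Since $g(p_0)=-1$, the domain of $\hat g$ is a closed subset of the union of the wells. Thus $\hat g$ is proper and closed. Let $x\in\operatorname{dom}\hat g$.

If $x$ lies in the well of $p_n$ or of $z$, then $\mathcal B(x,1)$ contains a minimizer. Assumption 3.1 imposes nothing at $x$, and Assumption 3.2 holds there.

Otherwise, $x$ lies in the well of some $p_j$ with $j<n$, and $p_{j+1}\in\mathcal B(x,1)$. Every $u\in\operatorname{brox}_{\hat g}(x)$ then satisfies
$$g(u)\le-(j+2)<g(x).$$
This verifies Assumption 3.2 at $x$. It also shows that $u$ lies in the well of $z$ or of some $p_i$ with $i>j$. Consequently,
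$$\|x-z\|^2-\|u-z\|^2\ge(D_j-\eta)^2-(D_{j+1}+\eta)^2\ge\tfrac32-4\eta R=1\ge\|x-u\|^2.$$
This is (2) with $x_\star=z$. ∎

### D.2 Verification of Example 1

All radii $\|p_j\|$ lie in $[R/\sqrt2,R]$, and their squares decrease by $2$ per step. Moreover, $\|p_{j+1}-p_j\|\le\frac12+\frac{\sqrt2}R\le\frac34$. Lemma 5.1 therefore applies.

Suppose that $i<j$ and $\|p_i-p_j\|\le2$. The radii differ by at least $(j-i)/R$, so the angle $\vartheta=(j-i)/(2R)$ is at most $1$. Hence
$$2\ge\|p_i-p_j\|\ge\frac R{\sqrt2}\sin\vartheta\ge\frac{j-i}4.$$
A BPM step thus advances by at most $8$ wells. It cannot reach the well of $z$, because every $p_j$ has norm greater than $2$. Reaching $p_n$ therefore takes at least $n/8$ iterations. ∎
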